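# The worst-case number of Benders and metric inequalities in multicommodity capacitated network design

Claude

*Autonomous unpublished manuscript*

**Abstract** Benders decomposition for multicommodity capacitated network design may add many cuts before its binary master problem returns a feasible design. We determine how many in the worst case, when the cuts are chosen optimally among all Benders inequalities, metric inequalities included. For directed networks with $n$ nodes, $m$ arcs and $k\ge2$ commodities, the answer is $\rho^{(1+o(1))kn}$ as $\rho=m/(kn)\to\infty$, and $2^{\Theta(m)}$ when $\rho$ is bounded. The same estimates hold for the worst choice of extreme rays, and for the smallest integer linear formulation in the design variables. In particular, one commodity never needs more than $2^n$ cuts, whereas two can need $n^{(2-o(1))n}$. A lower bound of $n^{\Omega(n)}$ persists when every single-cutset relaxation is convexified. In the opposite direction, we give two-commodity instances on which shortest path strengthening reduces the number of Phase I cuts from exponential to one.

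**Keywords** Multicommodity capacitated network design · Benders decomposition · Metric inequalities · Extreme rays · Lower bounds

## 1 Introduction

Benders decomposition [2] is a standard approach to network design [5]. On capacitated problems, much of its effort can go into finding a design that carries the demand at all. We study how far this effort can be reduced by selecting or strengthening the cuts.

We use the setting of Costa, Cordeau and Gendron [6]. Let $G=(N,A,K)$ be a directed network without loops or parallel arcs, with $n$ nodes, $m$ arcs and $k$ commodities. Commodity $c$ must send $d_c>0$ units from $O(c)$ to $D(c)\ne O(c)$. The union of the paths from $O(c)$ to $D(c)$, assumed non-empty, is denoted by $(N^c,A^c)$. A capacity vector $\omega$ is *feasible* if there are flows $x^c\ge0$ of value $d_c$ in these subnetworks such that

$$\sum_{c}x^c_{ij}\le\omega_{ij},\quad\forall(i,j)\in A.\tag{1}$$

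The dual cone $P_D$ of this subproblem consists of the *rays* $(\pi,\alpha)$ with $\pi^c_{O(c)}=0$ and

$$\alpha\ge0,\qquad\pi^c_j-\pi^c_i\le\alpha_{ij},\quad\forall(i,j)\in A^c,\ \forall c\in K.\tag{2}$$

This cone is pointed, and $E(P_D)$ denotes its set of extreme rays, taken up to scaling. Each ray gives a *Benders inequality*

$$\sum_{(i,j)\in A}\alpha_{ij}\omega_{ij}\ge\sum_{c\in K}d_c\pi^c_{D(c)}.\tag{3}$$

By duality, $\omega$ is feasible exactly when it satisfies (3) for all extreme rays. Replacing $\pi$ by the shortest path distances with respect to $\alpha$ *strengthens* (3) to a *metric inequality*. A *cutset inequality* is the Benders inequality stating that the capacity leaving a node set $S$ covers the demand from $S$ to its complement.

In the fixed-charge design problem, arc $a$ has a capacity $u_a$ and a fixed cost $f_a\ge0$, and is called *free* if $f_a=0$. A vector $y\in[0,1]^A$ is *feasible* if $\omega=(u_ay_a)$ is feasible, and is a *design* if it is binary. We consider only instances that have a feasible design.

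The Benders algorithm repeatedly solves a master problem: it finds a cheapest design that opens all free arcs and satisfies the current cuts. If this design is infeasible, a violated Benders inequality is added. A *run* ends at the first feasible design. Flow costs play no role, since no optimality cut is generated before that point. We compare four quantities:

- $\beta$, the smallest number of cuts in a run, over all choices of rays and all ways of breaking ties in the master problem;
- $\beta_E$ and $\overline\beta_E$, the smallest and the largest number of cuts in a run that uses only extreme rays;
- $r$, the smallest number of linear inequalities, of any kind, whose binary solutions are exactly the feasible designs.

Neither a cut nor a design is repeated during a run, and any design can be excluded by one inequality. Hence

$$\beta\le\beta_E\le\overline\beta_E,\qquad\max\{\overline\beta_E,r\}\le\min\{|E(P_D)|,2^m\}.\tag{4}$$

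The length of a run is the main measure in the Benders experiments of [6]. Strengthening shortened runs by 10% to 20% on average, extreme rays showed no clear advantage over other rays, and sixteen instances yielded no feasible design in five hours. These observations raise the question of what a better selection or strengthening rule could guarantee.

The closest lower bounds that we know are singly exponential in the number of nodes. Magnanti and Wong [12] observed that a weak formulation of the $p$-median problem can require exponentially many Benders cuts where a strong one requires only one. Kaibel and Weltge [11], extending an argument of Jeroslow [10], proved that formulations of connected subgraphs without additional variables need $2^{\Theta(n)}$ inequalities. We use their midpoint argument and, as in [12], fractional designs that open enough capacity at part of its price.

Two commodities are known to simulate linear programming [9], and can require metric inequalities with arbitrarily large coefficients [7]. However, a bound beyond $2^{O(n)}$ requires many more design variables than nodes, so it cannot come from a simulation that spends a node on each variable. The metric cone, which corresponds to an undirected complete network with all pairs as commodities, has $2^{\Theta(n^2)}$ extreme rays [1, 4]. We know of no earlier tight estimate that accounts for the number of commodities.

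Our results are as follows:

1. For $k\ge2$, the worst-case value of each of $\beta$, $\beta_E$, $\overline\beta_E$ and $r$ is $\rho^{(1+o(1))kn}$ as $\rho=m/(kn)\to\infty$, and $2^{\Theta(m)}$ for bounded $\rho$ (Proposition 5). Thus, as $\rho\to\infty$, the best metric inequalities have the same worst-case exponent as the worst extreme rays.
2. On any given instance, allowing non-extreme rays shortens the best run by a factor of at most $m$, and this factor is attained (Proposition 2 and Example 1).
3. Two commodities can require $n^{\Omega(n)}$ cuts even if all arcs of positive cost have unit capacity and all single-cutset relaxations are convexified (Proposition 6).
4. When the rays are basic dual solutions of the problem of minimizing unmet demand, strengthening one cutset inequality can replace exponentially many iterations (Proposition 7).

Section 2 gives the upper bounds and Sect. 3 the matching lower bounds. Section 4 deals with cutset inequalities, and Sect. 5 concludes. Logarithms are in base 2.

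## 2 Extreme rays

This section bounds the number of extreme rays and the loss incurred by using only these rays. We identify a ray through a sum of binding constraints, in the spirit of the signatures used by Cizma and Linial [4] for the metric cone. To obtain the right exponent, the sum is restricted to the arcs that carry at least two constraints of a basis.

**Proposition 1** *For every network,* $|E(P_D)|\le64^{kn}\binom{m+kn}{kn}$.

*Proof* Let $\nu\le kn-1$ be the number of variables $\pi^c_i$ not fixed to zero. Every constraint in (2) belongs to one arc $a$ and has the form $\ell(\pi)-\alpha_a\le0$, where $\ell$ is zero or a difference of two potentials. For each extreme ray $(\pi,\alpha)$, choose a set $B$ of $m+\nu-1$ linearly independent binding constraints. Read as equations, they define the line through the ray.

If some arc $a$ has no constraint in $B$, the unit vector of $\alpha_a$ solves these equations and is therefore the ray. This accounts for at most $m$ rays.

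Otherwise, let $b_a\ge1$ be the number of constraints of $a$ in $B$. Since $\sum_a(b_a-1)=\nu-1$, there are at most $\binom{m+\nu-2}{\nu-1}$ possible vectors $b$. Let $B'\subseteq B$ contain the constraints of the arcs with $b_a\ge2$. Then $|B'|\le2\nu$, and the sum of the constraints in $B'$ has the form

$$z\cdot\pi-\sum_{a:\,b_a\ge2}b_a\alpha_a\le0.\tag{5}$$

Here $z$ is the difference of two vectors of $\mathbb Z_+^\nu$, each with sum at most $2\nu$. There are thus at most $\binom{3\nu}{\nu}^2\le64^\nu$ possible vectors $z$.

Suppose that an extreme ray $(\pi',\alpha')$ yields the same pair $(b,z)$. It satisfies (5) with equality, so it satisfies every constraint of $B'$ with equality. For each arc with $b_a=1$, modify $\alpha'_a$ so that its constraint in $B$ also becomes an equality. The resulting vector solves all the equations of $B$, and hence $\pi'=\mu\pi$ for some real $\mu$.

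At the ray $(\pi',\alpha')$, every arc has a binding constraint. Therefore $\alpha'_a$ is the maximum of $\ell(\pi')$ over the constraints of $a$. It follows that $\mu\ne0$ and that the sign of $\mu$ determines the ray. Each pair $(b,z)$ thus arises from at most two rays, and

$$|E(P_D)|\le m+2\cdot64^\nu\binom{m+\nu-2}{\nu-1}\le64^{kn}\binom{m+kn}{kn}.\qquad\square$$

The authors of [6] suggest that a combination of extreme rays may cut more effectively than a single one. A standard Carathéodory argument, as in [11], limits this advantage.

**Proposition 2** *For every instance,* $\beta_E\le m\beta$.

*Proof* Consider a run with $\beta$ cuts that ends at $y^*$, and let $(\pi,\alpha)$ be one of its rays. Among the nonnegative combinations of extreme rays whose second component is $\alpha$, maximize the right-hand side of (3). This linear program is feasible and has $m$ equations. It is bounded because $y^*$ satisfies all Benders inequalities. A basic optimal solution therefore gives at most $m$ extreme rays whose inequalities imply the cut.

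Doing this for every cut produces a pool of at most $m\beta$ extreme rays. Now run the algorithm again, selecting $y^*$ as soon as it is optimal for the master problem. Until then, the master solution is cheaper than $y^*$. It violates a cut of the original run, and hence a member of the pool, which we add. □

*Example 1* Extend the first example of [6] to a star with $m$ arcs and one commodity from the center to each leaf. All demands, capacities and costs equal 1. The metric inequality $\sum_ay_a\ge m$ gives $\beta=1$. The cone $P_D$ is a product with one factor per arc, so each extreme ray involves only one arc, and $\beta_E=m$.

## 3 Benders and metric inequalities

We now construct instances that nearly attain the bound of Proposition 1, whichever cuts are chosen. The following lemma is the midpoint argument of [10, 11], adapted to a fixed objective.

**Lemma 1** *Let $H$ be a set of designs that open all free arcs and are cheaper than every feasible design. If every cut of a run is satisfied by the midpoint of any two distinct members of $H$, the run has at least $|H|$ cuts.*

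*Proof* At the end of the run, each member of $H$ violates a cut. A cut violated by two members would be violated by their midpoint. □

Fix integers $k\ge2$, $q\ge1$ and an even $L\ge4$. Put $p=qL$ and $W=kp(L+1)/2$. The idea is to let each commodity choose one of $L$ levels at each of $p$ nodes. A low level has a high fixed cost but consumes little of a shared resource.

The instance $I(k,L,q)$ has $2k$ distinct origins and destinations, $p$ *relay* nodes $1,\dots,p$, and four nodes $s_1,t_1,s_2,t_2$. Its other nodes are the endpoints of node-disjoint *toll arcs* $e_0$ and $e(c,j)$, for $1\le c\le k$ and $1\le j\le L$. Let

$$T_1=\{e_0\}\cup\{e(c,j):c\ne1\},\qquad T_2=\{e_0\}\cup\{e(1,j):1\le j\le L\}.$$

The arcs are listed below, with $i$ ranging over the relays and $h\in\{1,2\}$. An arc *to* a toll arc ends at its tail, and an arc *from* a toll arc starts at its head.

| Type | Arcs | Capacity | Fixed cost |
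|---|---|---|---|
| Supply | $(O(c),i)$ | 1 | 0 |
| Choice | $a(c,i,j)$, from $i$ to $e(c,j)$ | 2 | $L+1-j$ |
| Toll | $e(c,j)$ | $q(L+1-j)$ | 0 |
| Toll | $e_0$ | 1 | 0 |
| Link | from $e(c,j)$ to $e(c,j-1)$ for $j\ge2$; from $e(c,1)$ to $D(c)$ | $p$ | 0 |
| Probe | $(O(h),s_h)$ and $(t_h,D(h))$ | 1 | 0 |
| Probe | from $s_h$ to $e$ and from $e$ to $t_h$, for $e\in T_h$ | 1 | 0 |

The demands are $d_1=d_2=p+1$, and $d_c=p$ for $c\ge3$. The network is acyclic, with

$$p+2kL+2k+6\ \text{ nodes}\qquad\text{and}\qquad kp(L+1)+4kL+9\ \text{ arcs}.\tag{6}$$

The toll arcs have total capacity $W+1$.

A *level map* $\lambda$ assigns a value in $\{1,\dots,L\}$ to each pair $(c,i)$, and $|\lambda|$ denotes the sum of its values. Let $\Sigma$ be the set of level maps $\sigma$ such that $\sigma(c,i)\equiv i\pmod 2$ and each $\sigma(c,\cdot)$ takes every value exactly $q$ times. Then $|\sigma|=W$ for all $\sigma\in\Sigma$. Splitting the relays into $q$ consecutive groups of $L$, and permuting the odd and the even levels in each group, gives

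$$|\Sigma|\ge\big((L/2)!\big)^{2kq}\ge(L/6)^{kp}.\tag{7}$$

**Lemma 2** *In $I(k,L,q)$ the following hold.*

(a) *A feasible design $y$ opens some arc $a(c,i,j)$ for every pair $(c,i)$. If $\lambda_y(c,i)$ is the smallest such $j$, then $|\lambda_y|\le W-1$, and $y$ costs at least $W+1$.*

(b) *Let $\sigma\in\Sigma$ and let $\lambda\le\sigma$ be a level map different from $\sigma$. Any $y\in[0,1]^A$ that equals 1 on the free arcs and is at least $1/2$ on the arcs $a(c,i,\lambda(c,i))$ is feasible.*

*Proof* (a) Decompose a feasible flow into paths. The arcs leaving $O(c)$ have total capacity $d_c$, so commodity $c$ saturates them.

The unit that passes through $s_h$ must use a toll arc. Since $e(h,1)$ cannot be reached from $s_h$, this unit also saturates $(t_h,D(h))$. Consequently, every path that starts with the supply arc $(O(c),i)$ ends with the link from $e(c,1)$. Such a path uses an open arc $a(c,i,j)$ and then the $j$ toll arcs $e(c,j),\dots,e(c,1)$.

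Adding the loads of all toll arcs gives $|\lambda_y|+2\le W+1$. The cost of $y$ is at least $kp(L+1)-|\lambda_y|=2W-|\lambda_y|\ge W+1$.

(b) Send one unit of commodity $c$ through each arc $a(c,i,\lambda(c,i))$ and along the toll arcs and links to $D(c)$. The load of $e(c,j)$ is the number of relays with $\lambda(c,i)\ge j$. Under $\sigma$, this number would equal the capacity. All capacities are therefore respected, and some arc $e(c,j)$ has a spare unit. This arc belongs to some $T_h$. Route the last unit of commodity $h$ through it, and the last unit of commodity $3-h$ through $e_0$. □

**Proposition 3** *For $I(k,L,q)$, we have $\beta\ge|\Sigma|$. The same bound holds if the subproblem also contains the strong inequalities $x^c_a\le d_cy_a$.*

*Proof* For $\sigma\in\Sigma$, let $y^\sigma$ open the free arcs and the arcs $a(c,i,\sigma(c,i))$. It costs $2W-|\sigma|=W$, so it is cheaper than every feasible design.

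Two distinct maps $\sigma,\sigma'\in\Sigma$ have equal sums, so $\lambda=\min(\sigma,\sigma')$ differs from $\sigma$. By Lemma 2(b), the midpoint of $y^\sigma$ and $y^{\sigma'}$ is feasible, and thus satisfies every Benders inequality. The flow constructed in that lemma puts one unit on each choice arc that it uses. Since $d_c\ge2$, it also satisfies the strong inequalities. Lemma 1 applies in both cases. □

*Example 2* Fix $\sigma\in\Sigma$ and define $\alpha$ as 1 on the toll arcs, $L-\sigma(c,i)$ on $(O(c),i)$, $\max\{\sigma(c,i)-j,0\}$ on $a(c,i,j)$, $L-1$ on $(t_h,D(h))$, and 0 elsewhere. Every commodity has distance $L$. With the free arcs open, the metric inequality reduces to

$$\sum_{c,i}\ \sum_{j<\sigma(c,i)}2\big(\sigma(c,i)-j\big)\,y_{a(c,i,j)}\ge1.$$

It removes $y^\sigma$, but any other design $y^{\sigma'}$ opens an arc in its support and satisfies it.

Rounding a Benders inequality, or deriving cover inequalities from it, removes no additional binary point and so cannot evade Proposition 3. The next result shows that arbitrary valid inequalities do not give a smaller complete formulation either.

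**Proposition 4** *For $I(k,L,q)$, we have $r\ge|\Sigma|$.*

*Proof* For $\sigma\in\Sigma$, let $z^\sigma$ open the free arcs and all arcs $a(c,i,j)$ with $j\ge\sigma(c,i)$. It is infeasible by Lemma 2(a).

Let $\sigma'\in\Sigma$ be different from $\sigma$. The two maps have equal sums and equal parities, so there are pairs $(c,i)$ and $(c',i')$ with

$$\sigma'(c,i)\le\sigma(c,i)-2,\qquad\sigma(c',i')\le\sigma'(c',i')-2.$$

Among the two designs, the arc $a(c,i,\sigma(c,i)-1)$ is open only in $z^{\sigma'}$, and the arc $a(c',i',\sigma'(c',i')-1)$ only in $z^\sigma$. Neither is the lowest open arc of its pair. Exchange these two arcs between the designs, obtaining $z$ and $z'$ with $z+z'=z^\sigma+z^{\sigma'}$.

The lowest open levels of $z$ are those of $\sigma$ with one entry decreased by 1, and likewise for $z'$ and $\sigma'$. Both designs are feasible by Lemma 2(b). An inequality satisfied by all feasible designs therefore cannot remove both $z^\sigma$ and $z^{\sigma'}$. □

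Choosing the parameters now gives the main result.

**Proposition 5** *Let $k\ge2$, $m\le n^2$ and $\rho=m/(kn)$. Fix one of the quantities $\beta,\beta_E,\overline\beta_E,r$, and let $M$ be its maximum over the instances with at most $n$ nodes, $m$ arcs and $k$ commodities.*

(a) *If $\rho\ge512$, then*

$$\left(\frac{\rho}{100\log\rho}\right)^{kn}\le M\le(200\rho)^{kn}.$$

*If also $m\le n^2/\log n$, then $M\ge(\rho/100)^{kn}$. These bounds hold for the maximum of $|E(P_D)|$ as well.*

(b) *If $\rho\le\rho_0$ for a constant $\rho_0$, then $M=2^{\Theta(m)}$ as $m\to\infty$.*

*All lower bounds are obtained on acyclic networks.*

*Proof* The upper bounds follow from (4), Proposition 1 and $\binom{m+kn}{kn}\le(3(1+\rho))^{kn}$. By (4) and Propositions 3 and 4, it remains to find instances of the allowed size with large $|\Sigma|$.

(a) Let $\xi=\min\{\rho-1,\ n/(k\log\rho)\}$ and let $L$ be the largest even integer not exceeding $\xi$. Since $n/k\ge\rho$, we have $\xi\ge\rho/\log\rho>50$, and hence $L\ge0.96\rho/\log\rho$. If $m\le n^2/\log n$, then $n/k\ge\rho\log n\ge\rho\log\rho$. In that case $\xi=\rho-1$ and $L\ge0.96\rho$.

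Let $p$ be the largest multiple of $L$ not exceeding $n-2kL-2k-6$. As $2k+6+L\le2kL$, we have

$$10\le n-p\le4kL\le4n/\log\rho.$$

In particular, $p>0$. By (6), the instance $I(k,L,p/L)$ has at most $n$ nodes and at most $kn(L+1)\le m$ arcs. By (7),

$$|\Sigma|\ge(L/6)^{kn}\rho^{-k(n-p)}\ge(L/6)^{kn}\,16^{-kn}=(L/96)^{kn},$$

which gives both lower bounds.

(b) Let $m$ be large. Take $L=4$ and $k'=\min\{k,\lfloor\sqrt m/40\rfloor\}\ge2$, and let $p$ be the largest multiple of 4 not exceeding $\min\{n/2,\ m/(10k')\}$. The instance $I(k',4,p/4)$ has $p+10k'+6\le n$ nodes and $5k'p+16k'+9\le m$ arcs. Moreover, $k'n\ge\min\{m/\rho_0,\ m/80\}$, so $k'p=\Omega(m)$. The first inequality in (7) gives $|\Sigma|\ge2^{k'p/2}$. □

For fixed $k\ge2$ and no restriction on the number of arcs, the worst case is thus $n^{(k-o(1))n}$. For $k=1$, the max flow-min cut theorem gives $\beta,r\le2^{n-2}$.

The construction does not depend on the cost gap being a single unit. Put $g=kp$, give capacity $g$ to $e_0$ and to the probe arcs, and set $d_1=d_2=p+g$. The proof of Lemma 2 then shows that the optimum is at least $W+g=(1+\frac2{L+1})W$. It also shows that the midpoint of $y^\sigma$ and $y^{\sigma'}$ is feasible whenever $\|\sigma-\sigma'\|_1\ge2g$. One cut therefore removes at most $2^g\binom{3g}{g}\le16^g$ of these designs. Hence the master bound stays at or below $W$ until $(L/96)^{kp}$ cuts have been added.

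## 4 Cutset inequalities

This section examines two ways of strengthening cutset inequalities, by integrality and by shortest paths.

### 4.1 Strengthening by integrality

The choice arcs of Sect. 3 have more capacity than one relay can use, and inequalities derived from cutsets might exploit this. For $S\subset N$, let $X(S)$ be the set of pairs $(x,y)$ such that:

- $y$ is binary, $0\le x^c_a\le d_c$ and $\sum_cx^c_a\le u_ay_a$ for every arc;
- for each commodity, the net flow out of $S$ equals its net supply in $S$.

The strong, cover, minimum cardinality, flow cover and flow pack inequalities studied in [3] are valid for such *single-cutset relaxations*. Let $R$ be the intersection of the linear relaxation of the design problem with all the sets $\operatorname{conv}X(S)$.

**Proposition 6** *For every even $L\ge4$, there is an acyclic two-commodity instance with $n=12L+6$ nodes and integer data, in which every arc of positive cost has capacity 1, with the following property. Every run has at least $(L/6)^{2L}=n^{\Omega(n)}$ cuts, even if any inequality in $y$ that is valid for $R$ may be used as a cut.*

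*Proof* Take toll arcs $e(L),\dots,e(1)$, where $e(j)$ has capacity $L+1-j$. Link them in this order, and then to $D(1)$, by arcs of capacity $L$. All other arcs have capacity 1. There are $2L$ relays, each joined to every $e(j)$ by a choice arc of cost $L+1-j$, and all other arcs are free. Add the arcs $(O(2),s)$ and $(t,D(2))$, together with arcs from $s$ to each toll arc and from each toll arc to $t$.

The relays are supplied by $L$ disjoint *splitters*. A splitter has two nodes $o_1,o_2$ and four node-disjoint *gate* arcs $g_{11},g_{12},g_{21},g_{22}$. With the same convention as for toll arcs, it is connected as follows:

$$O(1)\to o_1\to\{g_{11},g_{21}\},\qquad O(2)\to o_2\to\{g_{11},g_{12}\},$$

$$g_{11}\to\{g_{12},g_{21}\}\to g_{22},\qquad\{g_{21},g_{22}\}\to D(2).$$

The heads of $g_{12}$ and $g_{22}$ are its two relays. The demands are $d_1=L$ and $d_2=L+1$.

In a feasible flow, the arcs leaving the origins are saturated, and the unit through $s$ saturates $(t,D(2))$. Each splitter thus carries one unit of commodity 1, leaving from $g_{12}$ or $g_{22}$, and one unit of commodity 2, leaving from $g_{21}$ or $g_{22}$.

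Every such path uses at least two gates, and the gates have total capacity 4. Hence every path uses exactly two gates, and all gates are saturated. Commodity 1 follows $g_{11}g_{12}$ or $g_{21}g_{22}$, and commodity 2 follows $g_{11}g_{21}$ or $g_{12}g_{22}$. Comparing the loads of $g_{11}$ and $g_{21}$ shows that commodity 1 splits equally. So each relay sends half a unit over its choice arcs. Conversely, sending half a unit on each of the four routes respects the capacities in the splitter.

Put $W=L(L+1)$, and define level maps on the $2L$ relays and the set $\Sigma$ as in Sect. 3, with $q=2$ and a single index $c$. Then $|\Sigma|\ge(L/6)^{2L}$, and each $y^\sigma$ costs $W$. For a feasible design, the toll capacities give $|\lambda_y|/2+1\le W/2$, so its cost is at least $W+2$.

At the midpoint $y$ of two distinct designs $y^\sigma,y^{\sigma'}$, send the half units through the levels $\lambda=\min(\sigma,\sigma')$. No toll arc is overloaded, and by parity their spare capacities add up to $(W-|\lambda|)/2\ge1$. Splitting the unit through $s$ among them completes a feasible flow $x$.

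It remains to show that $(x,y)\in\operatorname{conv}X(S)$ for every $S$. Consider the linear relaxation of $X(S)$ with the free arcs fixed open, and multiply by $-1$ the capacity rows of the arcs leaving $S$. Apart from the variable bounds, every column then has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. The matrix is totally unimodular and the right-hand sides are integers, so this polytope is integral. Thus $(x,y)\in R$, and Lemma 1 applies. □

### 4.2 Strengthening by shortest paths

Strengthening to metric inequalities cannot beat the bounds of Proposition 5, but its effect on a particular instance can be exponential. Consider the Phase I subproblem that minimizes the total unmet demand. Its dual maximizes the violation of (3) over the rays with $\pi^c_{D(c)}\le1$ for all $c$. A *Phase I cut* is the inequality given by an optimal vertex of this dual.

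**Proposition 7** *For every positive multiple $p$ of 4, there is an acyclic two-commodity instance with $2p+2$ nodes on which every run with Phase I cuts has at least $\exp(p/32)$ cuts. If these cuts are strengthened to metric inequalities, every run has exactly one cut.*

*Proof* The nodes are $s$, $t$ and $v_i,w_i$ for $1\le i\le p$. Arc $(v_i,w_i)$ has capacity 2, cost 1, design variable $y_i$ and multiplier $\alpha_i$. The free arcs are $(s,v_i)$, of capacity 1, and $(w_i,t)$ and $(w_i,v_{i+1})$, of capacity 2. Commodity 1 sends $p$ units from $s$ to $t$, and commodity 2 sends one unit from $v_1$ to $w_p$. The only feasible design opens every arc.

Suppose that a master solution closes the arcs $(v_i,w_i)$ for $i\in C\ne\emptyset$. An optimal Phase I flow sends one unit along $s,v_i,w_i,t$ for each $i\notin C$, leaving $|C|+1$ units unmet. By complementary slackness, $\pi^1_t=\pi^2_{w_p}=1$, and $\alpha$ vanishes except possibly on $(s,v_i)$ for $i\notin C$ and on $(v_i,w_i)$ for $i\in C$. For $i\in C$, the path $s,v_i,w_i,t$ then gives $\alpha_i\ge1$. With the free arcs open, the cut is

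$$\sum_{i\in C}2\alpha_iy_i\ge|C|+1.\tag{8}$$

It is satisfied by every design that opens more than half of the arcs indexed by $C$.

Assume that fewer than $\exp(p/32)$ cuts have been generated, all at designs of cost at most $3p/4$. Each of them has $|C|\ge p/4$. Open a uniformly random set of $3p/4$ of the arcs $(v_i,w_i)$. Hoeffding's inequality [8] states that the mean of $\ell$ values drawn without replacement from a population in $[0,1]$ falls at least $\varepsilon$ below its expectation with probability at most $\exp(-2\varepsilon^2\ell)$.

Each cut is therefore violated with probability at most $\exp(-|C|/8)\le\exp(-p/32)$. Some design of cost $3p/4$ satisfies all the cuts, so the next master solution also costs at most $3p/4$ and is infeasible. The first claim follows by induction.

For the second claim, the first master solution has $C=\{1,\dots,p\}$, so $\alpha$ vanishes on all free arcs. We show that every $\alpha_i$ equals 1. Suppose that $\alpha_i>1$. The path $s,v_i,w_i,t$ of commodity 1 and the unique path of commodity 2 both have length greater than 1. Each therefore contains an arc whose constraint (2) for that commodity is not binding. The constraints of commodity 1 on the arcs $(w_j,v_{j+1})$ are not binding either, since $\pi^1_{v_{j+1}}\le0$ and $\pi^1_{w_j}\ge1$.

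We can thus change $\alpha_i$ slightly in either direction, compensating on each path by shifting the potentials of the nodes between $(v_i,w_i)$ and the non-binding arc. This contradicts the choice of a vertex.

Hence (8) is $2\sum_iy_i\ge p+1$, the cutset inequality of $S=\{s,v_1,\dots,v_p\}$. Commodity 2 crosses this cutset $p$ times. Strengthening gives $2\sum_iy_i\ge2p$, which opens every arc. □

## 5 Conclusion

For directed networks with at least two commodities, we have determined the worst-case number of cuts that Benders decomposition needs to reach a feasible design. As $m/(kn)$ grows, the best choice of metric inequalities, the worst choice of extreme rays and the smallest formulation in the design variables all have the same asymptotic exponent. Strengthening cannot lower this exponent, although it can shorten a Phase I run exponentially.

The iteration bounds concern a binary master problem, and do not cover heuristics that construct feasible designs outside it. Two quantitative questions remain open. One is whether the factor $\log\rho$ in Proposition 5 can be removed for the densest networks. The other is the exact exponent after convexification of the single-cutset relaxations, which Propositions 1 and 6 determine for two commodities only up to a constant factor.

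## References

1. Avis, D.: On the extreme rays of the metric cone. Can. J. Math. **32**, 126–144 (1980)
2. Benders, J.F.: Partitioning procedures for solving mixed-variables programming problems. Numer. Math. **4**, 238–252 (1962)
3. Chouman, M., Crainic, T.G., Gendron, B.: Commodity representations and cut-set-based inequalities for multicommodity capacitated fixed-charge network design. Transp. Sci. **51**, 650–667 (2017)
4. Cizma, D., Linial, N.: On the number of path systems. arXiv:2508.21379 (2025)
5. Costa, A.M.: A survey on Benders decomposition applied to fixed-charge network design problems. Comput. Oper. Res. **32**, 1429–1450 (2005)
6. Costa, A.M., Cordeau, J.-F., Gendron, B.: Benders, metric and cutset inequalities for multicommodity capacitated network design. Comput. Optim. Appl. **42**, 371–392 (2009)
7. Debgupta, S., Skutella, M., Warode, P.: Cut conditions, integrality, and obstructions for directed multiflows. arXiv:2611.12330 (2026)
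8. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
9. Itai, A.: Two-commodity flow. J. ACM **25**, 596–611 (1978)
10. Jeroslow, R.G.: On defining sets of vertices of the hypercube by linear inequalities. Discrete Math. **11**, 119–124 (1975)
11. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
12. Magnanti, T.L., Wong, R.T.: Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. Oper. Res. **29**, 464–484 (1981)
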